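# Optimal Trajectories for Intersections with Arbitrary Acceleration and Braking Limits and Arbitrary Crossing Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platoon-forming algorithm assigns crossing times to autonomous vehicles, after which safe trajectories must be found that keep the vehicles close to the intersection. Joshi, Boon and Borst obtained the optimal trajectories in closed form for two vehicle types under exhaustive service. We solve their trajectory problem for any given schedule and any constant acceleration and braking limits, keeping the common speed limit and the requirement of full speed on entry and crossing. For $P$ platoons and $K_a$ distinct acceleration limits, we construct a piecewise quadratic family with $N\le (K_a-1)(P-1)$ parameters that dominates every feasible solution. The continuous-time problem thereby reduces exactly to a convex program in $N$ variables, and its optimum is unique whenever it is feasible. Under exhaustive service no parameters remain, which gives pointwise optimal closed-form trajectories for any number of vehicle types. For general schedules, the undominated solutions can form an $N$-dimensional cube, and the optimum need not be expressible by radicals.

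## 1 Introduction

At an intersection used only by autonomous vehicles, a central controller can replace the traffic lights. Vehicles then absorb their delays upstream and cross in platoons at full speed. The controller consists of a platoon-forming algorithm, which fixes the crossing times, and a speed-profiling algorithm, which finds safe trajectories that meet them. This paper concerns the second part.

Miculescu and Karaman [5] obtain crossing times from a polling model, and optimise the trajectories of identical vehicles one after another. Timmerman and Boon [9] give closed-form solutions with a single braking phase, also for identical vehicles. Zhou, Li and Ma [10] construct feasible piecewise quadratic trajectories for identical vehicles at a traffic signal by forward and backward shooting.

The closest work is that of Joshi, Boon and Borst [4]. They consider cars and trucks, where each type has one limit for both acceleration and braking. For a single platoon, they derive closed-form trajectories that are safe, closest to the intersection at every instant, and hence jointly optimal. This covers exhaustive service, under which platoons do not interact. Gated and $k$-limited service, of which the batch rule of Tachet et al. [8] is an example, are left open there.

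These disciplines raise a new difficulty. Consider a truck queueing behind a car that leaves in an earlier platoon. The truck can stop directly behind the car and fall back when the car pulls away, or it can stop further upstream and take a running start. Neither option is better at all times, and the choice affects the vehicles behind the truck. We show that choices of this kind are the only freedom left in the problem.

Our contribution has four parts. The first is an explicit $N$-parameter family that dominates all feasible solutions and depends concavely on its parameters (Theorem 4.1). It yields an exact feasibility criterion, uniqueness of the optimum, and a bound on its number of arcs. The second is the parameter-free case (Corollary 4.2), which extends the optimality results of [4] to any number of types with unrelated acceleration and braking limits. The third is an algorithm for feasible instances that reaches accuracy $\varepsilon$ in a number of operations polynomial in the input length and $\log(1/\varepsilon)$, if the control region may be lengthened by $\varepsilon$ (Proposition 4.3). The fourth is sharpness (Section 5): all $N$ parameters can be needed, and with just cars and trucks both closed forms in radicals and vehicle-by-vehicle optimisation can fail.

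Building trajectories from extreme parabolic arcs goes back at least to [9, 10], and the induction along the lane follows [4]. Our braking envelope is, up to sign, the classical proximal hull [6]. The new ingredient is the chain of launch curves in Section 4.2.

Sections 2 and 3 describe the model and the schedules. Section 4 presents the trajectories and the main theorem, and Section 5 analyses its sharpness. The appendices contain the proofs.

## 2 Intersection Access Control System

Once the crossing times are fixed, the lanes are independent. We therefore consider one lane, with vehicles $1,\dots,m$ in order of arrival. The position of vehicle $i$ is $x_i(t)$, and the intersection is at the origin.

**Assumption 2.1.** All vehicles have the same speed limit $v>0$. The acceleration of vehicle $i$ is restricted to $[-b_i,a_i]$, where $a_i,b_i>0$ are constants.

No ordering of the limits is assumed. We write $K_a$ and $K_b$ for the numbers of distinct values among the $a_i$ and the $b_i$, and $\underline a$ and $\underline b$ for the smallest values. The setting of [4] has $a_i=b_i$ and $K_a\le 2$.

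**Definition 2.1 (Safety).** Given a time separation $\tau_i>0$, vehicle $i\ge2$ is safe if $x_{i-1}(t)-x_i(t)\ge v\tau_i$ for all $t$.

We put $S_1=0$ and $S_i=\tau_2+\dots+\tau_i$.

## 3 Platoon-forming Algorithm

Vehicle $i$ has a free-flow arrival time $t_{a,i}$, and the platoon-forming algorithm gives it a crossing time $t_{f,i}$. These times are known when the trajectories are planned. We require only that they are consistent.

**Assumption 3.1.** We have $t_{f,i}\ge t_{a,i}$ for all $i$. For $i\ge2$, we have $t_{a,i}\ge t_{a,i-1}+\tau_i$ and $t_{f,i}\ge t_{f,i-1}+\tau_i$.

Define
$$\alpha_i=v(t_{a,i}-S_i),\qquad \beta_i=v(t_{f,i}-S_i).$$
Both sequences are non-decreasing, and $\alpha_i\le\beta_i$. A *platoon* is a maximal run of vehicles with equal $\beta_i$, that is, vehicles crossing with minimal separations. Let $P$ be the number of platoons and $J$ the set of their first vehicles, called *heads*.

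A schedule is *exhaustive* if $\alpha_i\le\beta_{i-1}$ implies $\beta_i=\beta_{i-1}$: any vehicle that arrives in time to join the platoon ahead does so. The schedules of [4] have this property.

## 4 Speed-profiling algorithm

Speeds can be changed only within a control region of length $x_0>0$, which vehicle $i$ enters at time $t_{0,i}=t_{a,i}-x_0/v$. It must have speed $v$ both on entry and on crossing, and we extend its trajectory at speed $v$ outside $[t_{0,i},t_{f,i}]$.

### 4.1 Joint Optimisation

It is convenient to work with the *lag*
$$z_i(t)=v(t-S_i)-x_i(t).$$
A smaller lag means a position further along the lane, and $\dot z_i=v-\dot x_i$. A solution $z=(z_1,\dots,z_m)$ is *feasible* if the following hold for every $i$.

- **(F1)** $z_i$ has a Lipschitz derivative, with $0\le\dot z_i\le v$ and $-a_i\le\ddot z_i\le b_i$ almost everywhere.
- **(F2)** $z_{i-1}\le z_i$ if $i\ge2$.
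- **(F3)** $z_i=\alpha_i$ on $(-\infty,t_{0,i}]$ and $z_i=\beta_i$ on $[t_{f,i},\infty)$.

The joint optimisation problem of [4] is to minimise, over all feasible solutions,
$$f(z)=\sum_{i=1}^m\int_{t_{0,i}}^{t_{f,i}}\big(z_i(t)-v(t-S_i)\big)\,dt. \tag{1}$$
For a feasible solution, the integrand is the distance $|x_i(t)|$ to the intersection.

We say that $z$ *dominates* $\tilde z$ if $z_i(t)\le\tilde z_i(t)$ for all $i$ and $t$. A feasible solution is *pointwise optimal* if it dominates every feasible solution, and *undominated* if no other feasible solution dominates it.

**Remark 4.1.** In [4], safety is imposed only on $[t_{0,i},t_{f,i-1}]$. This is equivalent to (F2) as soon as $x_0\ge v\tau_i$. If the interval is non-empty, the inequality extends to all times by (F3) and monotonicity of the lags. If it is empty, then $\beta_{i-1}\le\alpha_i$.

**Remark 4.2.** If $\beta_{i-1}\le\alpha_i$, then (F2) for this $i$ follows from (F1) and (F3), so the problem splits between vehicles $i-1$ and $i$. An exhaustive schedule thus splits into single platoons.

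### 4.2 Closed-form Expressions

We first describe how the vehicles accelerate, and then insert the braking manoeuvres.

**Launch curves.** For $j\in J$, put
$$A_{ij}=\min(a_j,\dots,a_i)\quad(i\ge j),\qquad c_{ij}=\frac1{A_{ij}}-\frac1{A_{i-1,j}}\ge0\quad(i>j).$$
Call the pair $(i,j)$ *free* if $c_{ij}>0$ and $\beta_i>\beta_j$. Thus vehicle $i$ belongs to a later platoon than $j$, and has a lower acceleration limit than each of $j,\dots,i-1$. Each head has at most $K_a-1$ free pairs and the last head has none, so the number of free pairs satisfies
$$N\le(K_a-1)(P-1).$$

Give each free pair a parameter $\sigma_{ij}\in[0,v]$, and set $\sigma_{ij}=0$ for all other pairs. For $j\in J$ and $i\ge j$, define the *launch curve*
$$g_{ij}(t)=\beta_j+\min_{0\le p\le v}\Big\{p(t-t_{f,j})+\frac{p^2}{2a_j}+\frac12\sum_{k=j+1}^{i}c_{kj}(p-\sigma_{kj})^2\Big\}. \tag{2}$$
Clearly $g_{ij}\ge g_{i-1,j}$. Put
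$$T_{ij}=t_{f,j}+\sum_{k=j+1}^ic_{kj}\sigma_{kj},\qquad H_{ij}=\beta_j+\frac12\sum_{k=j+1}^ic_{kj}\sigma_{kj}^2.$$
Expanding the squares in (2) and dropping the indices of $A$, $T$ and $H$ gives
$$g_{ij}(t)=\begin{cases}H-v(T-t)+v^2/(2A), & t\le T-v/A,\\ H-A(T-t)^2/2, & T-v/A\le t\le T,\\ H, & t\ge T.\end{cases} \tag{3}$$
This is the lag of a vehicle that stands still, accelerates at rate $A$, and reaches full speed at time $T$. We call $[T-v/A,T]$ the *parabolic part* of the curve.

For a free pair we have $A_{ij}=a_i$, and substitution in (3) shows that
$$g_{ij}(s)=g_{i-1,j}(s),\quad \dot g_{ij}(s)=\dot g_{i-1,j}(s)=\sigma_{ij}\quad\text{at } s=T_{i-1,j}-\frac{\sigma_{ij}}{A_{i-1,j}}=T_{ij}-\frac{\sigma_{ij}}{a_i}. \tag{4}$$
So $v-\sigma_{ij}$ is the speed at which the slower launch touches the faster one. The value $\sigma_{ij}=v$ corresponds to waiting as far forward as possible, and $\sigma_{ij}=0$ to a full running start.

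**Braking envelopes.** Call a function $z$ *$b$-concave* if $z(t)-bt^2/2$ is concave. If $h$ is bounded above, the smallest $b$-concave function above $h$ is
$$(E_bh)(t)=\sup_{\substack{0\le\lambda\le1\\ \lambda t_1+(1-\lambda)t_2=t}}\Big\{\lambda h(t_1)+(1-\lambda)h(t_2)-\tfrac b2\lambda(1-\lambda)(t_2-t_1)^2\Big\}. \tag{5}$$
This is the usual formula for the concave envelope, applied to $h(t)-bt^2/2$.

Starting from $z_0^\sigma=\alpha_1$, our trajectories are
$$\boxed{\,G_i=\max\Big(\alpha_i,\max_{j\in J,\ j\le i}g_{ij}\Big),\qquad z_i^\sigma=E_{b_i}\max\big(z_{i-1}^\sigma,G_i\big).\,} \tag{6}$$
They do not depend on $x_0$.

By Lemma A.1, the envelope replaces $h=\max(z_{i-1}^\sigma,G_i)$ on finitely many intervals by tangent arcs of maximal braking. One formula describes all these arcs. Let $(t_1,t_2)$ be such an interval, and let $q_1,q_2$ be the polynomial pieces of $h$ just after $t_1$ and just before $t_2$. With $\gamma_r=b_i-\ddot q_r$, tangency gives $z_i^\sigma-q_r=\gamma_r(t-t_r)^2/2$ on the interval, and $\gamma_r>0$. Hence $q_2-q_1$ has exactly one zero $t^*$ at which its slope $d$ is positive, and
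$$\boxed{\,t_1=t^*-\frac{d}{\gamma_1+\sqrt{\gamma_1\gamma_2}},\qquad t_2=t^*+\frac{d}{\gamma_2+\sqrt{\gamma_1\gamma_2}}.\,} \tag{7}$$
Every switching time is therefore obtained from the data and $\sigma$ by arithmetic operations and square roots.

To state the main result, define $\Phi(\sigma)=f(z^\sigma)$ and
$$V(\sigma)=\max_{j\in J,\ i\ge j}\max\big\{z_i^\sigma(t_{0,i})-\alpha_i,\ H_{ij}-\beta_i\big\},\qquad \mathcal F=\{\sigma\in[0,v]^N:V(\sigma)\le0\}.$$

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1, the following hold.*

1. *For every $\sigma\in[0,v]^N$, the solution $z^\sigma$ satisfies (F1) and (F2). It is feasible if and only if $\sigma\in\mathcal F$.*
2. *Each trajectory $z_i^\sigma$ has at most $2P-1$ braking phases, and at most $1+(2P-1)(2K_b+2)$ arcs of constant acceleration.*
3. *Every feasible solution is dominated by $z^\sigma$ for some $\sigma\in\mathcal F$.*
4. *The functions $\sigma\mapsto z_i^\sigma(t)$, $\Phi$ and $V$ are convex. The joint problem is feasible if and only if $\mathcal F\neq\emptyset$. In that case it has a unique optimal solution, which equals $z^\sigma$ for any minimiser $\sigma$ of $\Phi$ over $\mathcal F$.*

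The proof is in Appendix A. By part 3, the same family suffices for any objective that is non-decreasing in the lags.

When $N=0$, the family has a single member. Let $t_{dec,i}\in\mathbb R\cup\{\infty\}$ be the time at which vehicle $i$ first brakes in that solution.

**Corollary 4.2 (Pointwise optimality).** *Suppose that $N=0$, as is the case for every schedule if $a_1\le\dots\le a_m$. Alternatively, suppose that the schedule is exhaustive, and apply (6) to each platoon separately. Then the joint problem is feasible if and only if*
$$x_0\ge v\max_i\,(t_{a,i}-t_{dec,i}),$$
*and in that case (6) is pointwise optimal.*

*In the exhaustive case, each trajectory has at most $2K_b+3$ arcs. A delayed vehicle $i$ with head $j$ brakes once, at a rate that is first non-increasing and then non-decreasing. After a possible stop, it accelerates at rate $A_{ij}$ until time $t_{f,j}$.*

*Proof.* Remark 4.2 reduces the exhaustive case to $P=1$, where $N=0$. If $N=0$, then $H_{ij}=\beta_j\le\beta_i$, so $V\le0$ says exactly that $t_{0,i}\le t_{dec,i}$ for all $i$. Now apply Theorem 4.1. The shape follows from Proposition A.4 with $P=1$. ∎

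**Implementation.** For a given $\sigma$, process the vehicles in order.

- (Step 1) Update $A_{ij}$, $T_{ij}$ and $H_{ij}$, and form $G_i$ by divide and conquer.
- (Step 2) Compute the envelope in (6).

The convex envelope of a continuous piecewise quadratic function of one variable can be computed in time linear in its number of pieces [2]. By Proposition A.4, all trajectories are therefore obtained in $O(mP(K_b+\log P))$ operations. Here an operation is an arithmetic operation, a comparison or a square root. Under exhaustive service the total is $O(mK_b)$.

For $N>0$ it remains to choose $\sigma$. The following is proved in Appendix B.

**Proposition 4.3.** *Suppose that the data are rational and that the joint problem is feasible, with optimal value $f^*$. For rational $\varepsilon\in(0,1)$, one can compute $\sigma$ such that $\Phi(\sigma)\le f^*+\varepsilon$ and $z^\sigma$ is exactly feasible for a control region of length $x_0+\varepsilon$. The number of operations is polynomial in the input length and $\log(1/\varepsilon)$.*

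## 5 Analysis

We now show that the convex program in Theorem 4.1 cannot be avoided in general. The proofs are in Appendix C.

### 5.1 Number of parameters

Put $W=v/\underline a+v/\underline b$. The next result concerns a saturated lane with long, well-separated platoons.

**Proposition 5.1.** *Suppose that $\alpha_m\le\beta_1-2vW$ and $x_0\ge v(S_m+W/2)$. Suppose also that $\beta_{j'}-\beta_j\ge2vW$ and $S_{j'}-S_j\ge2W$ for all heads $j<j'$. Then $\sigma\mapsto z^\sigma$ is a homeomorphism from $[0,v]^N$ onto the set of undominated solutions, with the uniform metric.*

For any sequence of vehicles and any division into platoons, the separations, the schedule and $x_0$ can be chosen to meet these conditions. So a pointwise optimum is guaranteed for all feasible choices exactly when $N=0$.

The bound $N=(K_a-1)(P-1)$ is attained. Let the first $P-1$ platoons consist of vehicles with the largest acceleration limit, and let the last contain the other limits in decreasing order.

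### 5.2 Cars and trucks under limited service

We use the parameters of [4]: $v=20$, $x_0=600$, $a_i=b_i=4$ for cars and $a_i=b_i=2$ for trucks. The separations are $0.8$ between cars, $3.3$ for a truck behind a car, and $1.05$ between trucks. The following schedule could arise under $15$-limited service.

| Vehicles | Type | $t_{a,i}$ | $t_{f,i}$ |
|---|---|---|---|
| $1,\dots,15$ | car | $S_i-5$ | $S_i$ |
| $16$ | truck | $S_i-5$ | $S_i+20$ |
| $17,\dots,30$ | truck | $S_i$ | $S_i+20$ |

The *sequential procedure* of [4, 5] minimises each vehicle's own term in (1), given the trajectory already chosen for its predecessor.

**Proposition 5.2.**

1. *In the joint optimum for vehicles $1,\dots,16$, the instant at which the truck first regains full speed is not expressible by radicals over $\mathbb Q$.*
2. *The joint problem for all $30$ vehicles is feasible, but the sequential procedure fails to produce a feasible solution.*

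Thus neither the closed forms of [4] nor the equivalence of sequential and joint optimisation extend to all schedules.

## 6 Conclusion

For any given schedule and any constant acceleration and braking limits, the joint trajectory problem reduces exactly to a convex program with one variable per free pair. With no free pairs, and in particular platoon by platoon under exhaustive service, the optimum is pointwise and in closed form.

We have not treated schedules that are revised while vehicles are inside the control region, speed-dependent limits, or turning vehicles that cross below full speed.

## A Optimality of trajectories

The construction (2)–(6) makes sense for every $\sigma\in\mathbb R^N$, and we allow this range up to and including Proposition A.4.

Call a function $h$ *regular* if it has the following properties:

- it is continuous, with finitely many polynomial pieces of degree at most two;
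- it is constant near $-\infty$ and near $+\infty$;
- $0\le\dot h(t-)\le\dot h(t+)\le v$ for all $t$.

Maxima of regular functions are regular. Each $G_i$ is regular by (3), and $G_{i-1}\le G_i$.

**Lemma A.1.** *If $h$ is regular, then $z=E_bh$ is regular and $C^1$, and $z=h$ near $\pm\infty$. The set $\{z>h\}$ is a finite union of bounded open intervals, on which $\ddot z=b$. At all other points, $h$ is differentiable and $\dot z=\dot h$.*

*Proof.* The constant $\sup h$ is $b$-concave, so $z=h$ near $+\infty$. Suppose that $h=\alpha$ on $(-\infty,u]$, so that $h(t)\le\alpha+v(t-u)_+$. Then
$$\alpha+\tfrac b2(t-s)^2\ge\alpha+v(t-u)_+\quad\text{for all }t,\quad\text{if } s\le u-\frac v{2b}. \tag{8}$$
Hence $z(s)=\alpha$ for such $s$.

A concave envelope is affine on every interval where it lies strictly above the underlying continuous function. So $\ddot z=b$ on $\{z>h\}$. At a point where $z=h$, we have
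$$\dot z(t-)\le\dot h(t-)\le\dot h(t+)\le\dot z(t+)\le\dot z(t-),$$
using $z\ge h$, regularity and $b$-concavity. All these slopes are therefore equal. Thus $z$ is differentiable everywhere, and hence $C^1$ by $b$-concavity.

On a component of $\{z>h\}$, the slope $\dot z$ is affine with end values in $[0,v]$. Each component contains a breakpoint of $h$, since otherwise $z-h$ would be a non-zero quadratic with two double zeros. So there are finitely many components. ∎

By induction, each $z_i^\sigma$ is regular and $C^1$, and equals $G_i$ near $\pm\infty$. Cut the time axis at all breakpoints of the functions $z_k^\sigma$, $G_k$ and $g_{kj}$, and at the isolated zeros of their differences. Call the resulting finitely many open intervals *cells*. On a cell, any two of these functions are identical or strictly ordered.

**Lemma A.2.** *On a cell where $z_i^\sigma>G_i$, let $k$ be the smallest index with $z_k^\sigma=z_i^\sigma$, called the owner of the cell. Then $\ddot z_i^\sigma=b_k$ on the cell.*

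*Proof.* Since $z_0^\sigma\le G_i$, we have $k\ge1$. On the cell, $z_k^\sigma>z_{k-1}^\sigma$ and $z_k^\sigma>G_i\ge G_k$. Apply Lemma A.1. ∎

**Proposition A.3 (Safety).** *The solution $z^\sigma$ satisfies (F1) and (F2). It satisfies (F3) if and only if $V(\sigma)\le0$.*

*Proof.* Condition (F2) and the bound $\ddot z_i^\sigma\le b_i$ hold by construction, and the speed bounds hold by regularity. On a cell where $z_i^\sigma>G_i$, we have $\ddot z_i^\sigma>0$. On any other cell, $\ddot z_i^\sigma$ equals $0$ or some $-A_{ij}\ge-a_i$. This proves (F1).

The function $z_i^\sigma$ is non-decreasing and at least $\alpha_i$. So the first half of (F3) is equivalent to $z_i^\sigma(t_{0,i})\le\alpha_i$.

Let $j$ be the head of the platoon of $i$. Then $T_{ij}=t_{f,j}\le t_{f,i}$ and $H_{ij}=\beta_i$, so $z_i^\sigma\ge\beta_i$ from time $t_{f,i}$ onwards. Moreover, $\sup z_i^\sigma=\sup G_i=\max_{j'}H_{ij'}$. So the second half of (F3) is equivalent to $\max_{j'}H_{ij'}\le\beta_i$. ∎

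**Proposition A.4 (Number of arcs).** *The function $G_i$ has $O(P)$ polynomial pieces. The set $\{z_i^\sigma>G_i\}$, outside which vehicle $i$ does not brake, has at most $2P-1$ components. On each component, the braking rate is first non-increasing and then non-decreasing. In total, $z_i^\sigma$ has at most $1+(2P-1)(2K_b+2)$ arcs.*

*Proof.* We omit the superscript $\sigma$. Order the launch curves of vehicle $i$ by non-increasing rate. The slope of (3) is $A(T-t)$ truncated to $[0,v]$. Hence, if $g$ precedes $\tilde g$, the slope of $g-\tilde g$ is first non-negative and then non-positive, and $\{g\ge\tilde g\}$ is an interval.

Label each time by the first launch curve that attains their maximum. The pattern $g,\tilde g,g$ cannot occur as a subsequence, so no two labels alternate four times. A sequence on $P$ symbols with this property and without equal neighbours has length at most $2P-1$ [7]. The constant $\alpha_i$ exceeds the launch curves only on an initial half-line. So at most $2P-1$ *junctions* divide $\mathbb R$ into intervals on which $G_i$ equals either $\alpha_i$ or a single launch curve. In particular, $G_i$ is concave on each of them.

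Each component of $\{z_i>G_i\}$ is bounded, and $z_i$ is convex on it. It must contain a junction, as otherwise $z_i-G_i$ would be positive and convex with zero end values. Hence there are at most $2P-1$ components, and between consecutive junctions the set $\{z_i=G_i\}$ is an interval or empty. These contact sets contribute at most $1+3(2P-1)$ arcs.

Now fix a component, and merge adjacent cells with the same owner into *segments*. If $k<l$ are owners, then $z_k=z_l=z_i$ on a segment owned by $k$. Since $z_l$ is $b_l$-concave, it follows that $b_k\le b_l$.

Suppose that a segment $[u,w]$ with owner $l$ has two neighbours with smaller owners, and let $k$ be the larger of these two owners. Then $z_k=z_i$ at $u$ and at $w$. On $[u,w]$ we have $\ddot z_k\le b_k\le b_l=\ddot z_i$, so $z_k\ge z_i$ there. This contradicts the minimality of $l$.

The owners therefore first decrease and then increase, and the braking rates follow them weakly. So each component consists of at most $2K_b-1$ arcs. Adding the two counts gives the bound. ∎

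**Proposition A.5 (Optimality).** *Every feasible $z$ is dominated by $z^\sigma$ for some $\sigma\in\mathcal F$.*

*Proof.* We use the following comparison.

(∗) *Let $g$ be a launch curve of rate $a_i$, and let $s$ lie in its parabolic part. If $g(s)\le z_i(s)$ and $\dot g(s)=\dot z_i(s)$, then $g\le z_i$ everywhere.*

Indeed, $\dot g(t)$ is $\dot z_i(s)-a_i(t-s)$ truncated to $[0,v]$. By (F1), we have $\dot z_i\ge\dot g$ after $s$ and $\dot z_i\le\dot g$ before $s$. Integrating proves (∗).

Fix $j\in J$. We choose the parameters $\sigma_{ij}$ by induction on $i\ge j$ so that $g_{ij}\le z_i$. There are three cases.

**1) Either $i=j$, or $c_{ij}>0$ and $\beta_i=\beta_j$.** Here $A_{ij}=a_i$, $T_{ij}=t_{f,j}$ and $H_{ij}=\beta_j$. On $[t_{f,j},\infty)$ we have $\beta_j=z_j\le z_i\le\beta_i=\beta_j$. So (∗) applies with $s=t_{f,j}$.

**2) $c_{ij}=0$.** Then $g_{ij}=g_{i-1,j}\le z_{i-1}\le z_i$.

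**3) The pair $(i,j)$ is free.** On the parabolic part of $g_{i-1,j}$, its slope falls from $v$ to $0$. Since $\dot z_i$ is continuous with values in $[0,v]$, the two slopes agree at some time $s$ in that part. Choose $\sigma_{ij}=\dot z_i(s)$. By (4), $s$ lies in the parabolic part of $g_{ij}$, with $\dot g_{ij}(s)=\dot z_i(s)$ and
$$g_{ij}(s)=g_{i-1,j}(s)\le z_{i-1}(s)\le z_i(s).$$
So (∗) applies again.

Different heads involve different parameters, so these choices define one $\sigma\in[0,v]^N$ with $G_i\le z_i$ for all $i$. If $z_{i-1}^\sigma\le z_i$, then $z_i$ is a $b_i$-concave function above $\max(z_{i-1}^\sigma,G_i)$, and hence $z_i^\sigma\le z_i$. Starting from $z_0^\sigma=\alpha_1\le z_1$ and using (F2), we conclude that $z^\sigma$ dominates $z$.

Finally, $z_i^\sigma(t_{0,i})\le z_i(t_{0,i})=\alpha_i$ and $H_{ij}\le\sup z_i=\beta_i$. Thus $\sigma\in\mathcal F$. ∎

**Proposition A.6 (Joint optimisation).** *Part 4 of Theorem 4.1 holds.*

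*Proof.* The expression minimised in (2) is jointly convex in $(p,\sigma)$, so $g_{ij}(t)$ is convex in $\sigma$. Maxima preserve this property. So does (5), which is a supremum of non-negative combinations of values of $h$ plus constants. Hence $z_i^\sigma(t)$ is convex in $\sigma$. Since each $H_{ij}$ is convex, so are $\Phi$ and $V$.

Maxima and $E_b$ are non-expansive in the uniform norm, and $\sum_kc_{kj}\le1/\underline a$. Therefore, on $[0,v]^N$,
$$z_i^\sigma(t)\text{ and }H_{ij}\text{ are Lipschitz in }\sigma\text{ with constant }v/\underline a\text{ for }\|\cdot\|_\infty. \tag{9}$$
So $\mathcal F$ is compact and $\Phi$ is continuous. Propositions A.3 and A.5 now give the feasibility criterion, and show that every minimiser of $\Phi$ over $\mathcal F$ yields an optimal solution.

For uniqueness, let $z$ and $\tilde z$ be optimal. Their average is feasible and optimal. It is dominated by some feasible $z^\sigma$, and must equal $z^\sigma$, since otherwise (1) would be strictly smaller.

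On each cell, at least one of the following holds identically:
$$z_i^\sigma=z_{i-1}^\sigma,\qquad \dot z_i^\sigma\in\{0,v\},\qquad \ddot z_i^\sigma\in\{-a_i,b_i\}. \tag{10}$$
If $z_i^\sigma>G_i$, this follows from Lemma A.2. If $z_i^\sigma=G_i$, the only case to check is the parabolic part of some $g_{ij}$ with $A_{ij}<a_i$. There $c_{ij}=0$, so $z_i^\sigma=g_{i-1,j}\le z_{i-1}^\sigma$, and the first alternative holds.

Assume inductively that $z_{i-1}=\tilde z_{i-1}$, with $z_0=\tilde z_0=\alpha_1$. Each alternative in (10) says that an inequality satisfied by both $z_i$ and $\tilde z_i$ is tight for their average. It is then tight for both, so their second derivatives agree almost everywhere on the cell. Both functions equal $\alpha_i$ near $-\infty$, and hence $z_i=\tilde z_i$. ∎

Propositions A.3–A.6 together prove Theorem 4.1.

## B Computing the parameters

*Proof of Proposition 4.3.* We may assume $N\ge1$. Let $c$ be the smallest $c_{ij}$ over the free pairs, and put
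$$L=\sum_i(t_{f,i}-t_{0,i}),\qquad \delta=\min\Big(\frac{\varepsilon}{2v},\frac v{\underline a}\Big).$$
For $\theta>0$, write $\eta=c\theta^2/2$ and $\eta'=\eta+v\theta/\underline a$. Choose a rational $\theta$, of polynomial length, such that
$$\theta\le\underline a\delta,\qquad \eta'<\tfrac12\min(\underline a,\underline b)\,\delta^2,\qquad \eta+Lv\theta/\underline a\le\varepsilon.$$

**An almost feasible point.** We use the ellipsoid method in the following form [3, Theorem 4.3.13]. A convex function on $\mathbb R^N$, given by an evaluation oracle and Lipschitz near a cube, can be minimised over the cube to within $\eta$. The number of evaluations and operations is polynomial in $N$ and in the encoding lengths of $\eta$, the cube and the Lipschitz constant.

Apply this to $\Phi+MV$, where $M=1+Lv^2/(\underline a\eta)$. This function can be evaluated as in Section 4.2, and (9) holds on $[-v,2v]^N$ with the constant doubled. We obtain $\sigma\in[0,v]^N$ with $\Phi(\sigma)+MV(\sigma)\le f^*+\eta$.

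We always have $V\ge0$, and by (9) $\Phi$ varies by at most $Lv^2/\underline a$ on the cube. Hence $\Phi(\sigma)\le f^*+\eta$ and $V(\sigma)\le\eta$.

**Restoring feasibility.** The output is $\hat\sigma=(\sigma-\theta)_+$, taken coordinatewise. We mark the associated quantities with hats. By (9), $\Phi(\hat\sigma)\le f^*+\varepsilon$ and $\hat z_i(t_{0,i})\le\alpha_i+\eta'$. We claim that, for all heads $j\le i$,
$$\hat H_{ij}\le\beta_i\qquad\text{and}\qquad \hat g_{ij}(t_{0,i}-\delta)\le\alpha_i. \tag{11}$$

Suppose first that $\hat\sigma_{kj}>0$ for some $k\le i$. Then $\hat H_{ij}\le H_{ij}-\eta$ and $\hat T_{ij}\ge T_{ij}-\delta$. Consequently $\hat g_{ij}(t-\delta)\le g_{ij}(t)-\eta$, and (11) follows from $V(\sigma)\le\eta$.

Otherwise, $\hat H_{ij}=\beta_j$ and $\hat T_{ij}=t_{f,j}$. If $\beta_j\le\alpha_i$, then (11) is immediate. If $\beta_j>\alpha_i$, any feasible solution has $z_j(t_{f,j})=\beta_j>\alpha_i\ge z_j(t_{0,i})$, so $t_{f,j}>t_{0,i}$. By (3), $\hat g_{ij}$ then rises by at least $\underline a\delta^2/2>\eta'$ on $[t_{0,i}-\delta,t_{0,i}]$. Since $\hat g_{ij}(t_{0,i})\le\alpha_i+\eta'$, this gives (11).

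By (11), $\hat G_i=\alpha_i$ up to time $t_{0,i}-\delta$. If $\hat z_i(t_{0,i}-2\delta)>\alpha_i$, then Lemma A.2 shows that the second derivative of $\hat z_i$ is at least $\underline b$ during the next $\delta$ time units. The lag would rise by at least $\underline b\delta^2/2>\eta'$, contradicting $\hat z_i(t_{0,i})\le\alpha_i+\eta'$.

So $\hat z_i(t_{0,i}-2\delta)=\alpha_i$. By Proposition A.3, $\hat z$ is feasible for a control region of length $x_0+2v\delta$, and hence also for length $x_0+\varepsilon$. ∎

## C Proofs for Section 5

Both proofs use the bound
$$z_i^\sigma\le E_{\underline b}\,G_i. \tag{12}$$
It follows by induction on $k\le i$, because the right-hand side is $b_k$-concave and lies above $G_k$.

*Proof of Proposition 5.1.* Let $\ell_j(t)=\min\{\beta_j,v(t-S_j)\}$. Dropping the squares in (2) gives a lower bound on $g_{ij}$, and taking $p=0$ or $p=v$ gives an upper bound:
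$$\ell_j\le g_{ij}\le\ell_j+\frac{v^2}{2\underline a}. \tag{13}$$

**Every $\sigma\in[0,v]^N$ is feasible.** If $i$ is in the platoon of $j$, then $H_{ij}=\beta_i$. If it is in a later platoon, then $H_{ij}\le\beta_j+v^2/(2\underline a)\le\beta_i$.

By (13), $G_i(t)\le\alpha_i+v(t-u)_+$ with $u=\alpha_i/v-v/(2\underline a)$. By (8) and (12), $z_i^\sigma=\alpha_i$ up to time $t_{a,i}-S_i-W/2$, which is at least $t_{0,i}$. So $V(\sigma)\le0$.

**Every launch curve is followed.** Fix a head $j\le i$. For $|t-t_{f,j}|\le W$, we have
$$\ell_j(t)\ge\max\{\beta_j,v(t-S_j)\}-vW.$$
The hypotheses then give $\alpha_i\le\ell_j(t)$, and $\ell_{j'}(t)\le\ell_j(t)-vW$ for every other head $j'$. By (13), $G_i=g_{ij}$ on this window.

Let $|s-t_{f,j}|\le v/\underline a$, and consider the parabola
$$g_{ij}(s)+\dot g_{ij}(s)(t-s)+\underline b(t-s)^2/2.$$
By concavity of $g_{ij}$, it lies above $G_i$ for $|t-s|\le v/\underline b$. Its slope is at most $0$ to the left of this interval and at least $v$ to the right, so it lies above $G_i$ everywhere. By (12),
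$$z_i^\sigma(s)=g_{ij}(s)\qquad\text{for }|s-t_{f,j}|\le v/\underline a. \tag{14}$$
This range contains the parabolic part of $g_{ij}$, because $0\le T_{ij}-t_{f,j}\le v/\underline a$.

**No member dominates another.** Let $\hat\sigma\ne\sigma$. Choose a head $j$ for which they differ, and the smallest $i$ with $\hat\sigma_{ij}\ne\sigma_{ij}$. Both vectors give the same $g_{i-1,j}$.

At the time $s$ in (4), we have $g_{ij}(s)=g_{i-1,j}(s)$, and the unique minimiser in (2) for $g_{i-1,j}(s)$ is $p=\sigma_{ij}$. The additional term $c_{ij}(p-\hat\sigma_{ij})^2/2$ is positive at that point. Hence $\hat g_{ij}(s)>g_{ij}(s)$, and (14) gives $z_i^{\hat\sigma}(s)>z_i^\sigma(s)$.

Together with Proposition A.5, this shows that $\sigma\mapsto z^\sigma$ is a bijection from the cube onto the undominated solutions. It is continuous by (9), and hence a homeomorphism by compactness. ∎

*Proof of Proposition 5.2.* We have $S_{16}=14.5$ and $S_{30}=29.2$. The cars have $(\alpha_i,\beta_i)=(-100,0)$. The trucks have $(\alpha_i,\beta_i)=(-2e,400)$, where $e=50$ for vehicle $16$ and $e=0$ for the others.

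The only free pair is $(16,1)$, with $c_{16,1}=1/4$. Put $y=\sigma_{16,1}/4\in[0,5]$. Each truck has two launch curves of rate $2$, with $(T,H)=(y,2y^2)$ and $(T,H)=(34.5,400)$. For every $y$, the cars brake on $[-10,-5]$ and accelerate on $[-5,0]$, which is feasible.

**Truck trajectories.** Put $r=\sqrt{e+y^2}$. We claim that the graph of $\dot z_i^\sigma$ for a truck consists of the following two shapes, both with sides of slope $\pm2$:

- a triangle on $[y-2r,\,y]$, of height $2r<20$ and area $2e+2y^2$;
- a trapezium on $[4.5+y^2/10,\,34.5]$, of height $20$ and area $400-2y^2$.

These intervals are disjoint. The resulting lag is $2$-concave, and lies above $G_i$ by the argument for (∗), applied at $s=y$ and $s=34.5$. It equals $G_i$ except on its braking arcs, where its second derivative is $2$. So it is $E_2G_i$, which equals $z_i^\sigma$ by (6) and (12).

**Part 1.** With $16$ vehicles every $y\in[0,5]$ is feasible, since $y-2r>-20.5=t_{0,16}$ and $2y^2\le400$. Integration by parts gives
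$$\Phi=\text{const}-\int t\,\dot z_{16}^\sigma(t)\,dt=\text{const}-2r^2(y-r)-(400-2y^2)\Big(19.5+\frac{y^2}{20}\Big),$$
and therefore
$$\frac52\,\frac{d\Phi}{dy}=y^3-15y^2+95y-250+15y\sqrt{50+y^2}.$$
This is negative at $y=1$ and positive at $y=2$. Each of its zeros is a root of
$$R(y)=(y^3-15y^2+95y-250)^2-225y^2(50+y^2).$$
By convexity, $\Phi$ has a unique minimiser $y^*\in(1,2)$, and $R(y^*)=0$. The truck first regains full speed at time $y^*$.

Modulo $7$, we have $R\equiv(y+1)Q$ with
$$Q=y^5+4y^4+4y^3+6y^2+5y+4.$$
Division by $Q$ over $\mathbb F_7$ gives $y^7\equiv4y^4+6y^3+5y+1$ and $y^{49}-y\equiv5(y^2+4)^2$. The polynomial $y^2+4$ is irreducible over $\mathbb F_7$, and $Q$ leaves the remainder $5y+2$ on division by it. So $Q$ is coprime to $y^{49}-y$. It thus has no factor of degree one or two, and is irreducible over $\mathbb F_7$.

It follows that the monic sextic $R$ is either irreducible over $\mathbb Q$ or has an integer root. Modulo $3$, we have $R\equiv(y^3-y-1)^2$, which has no root. So $R$ is irreducible.

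By Dedekind's theorem, the factorisation modulo $7$ gives a $5$-cycle in the transitive Galois group of $R$. This group is therefore doubly transitive on six points, and hence primitive. A solvable primitive permutation group has prime-power degree, so the group is not solvable (see [1] for both theorems). Thus $y^*$ is not expressible by radicals.

**Part 2.** Trucks $17,\dots,30$ start braking at time $-y$ if $y>0$, and at time $4.5$ if $y=0$. Their latest entry time is $t_{0,30}=-0.8$. Hence $z^\sigma$ is feasible exactly for $0\le y\le0.8$, and the joint problem is feasible.

The sequential procedure gives the cars their pointwise optimal trajectories, which do not depend on $y$. It then gives truck $16$ the trajectory with $y=y^*$. Suppose that this could be completed to a feasible solution for all $30$ vehicles. By Proposition A.5, the completion would be dominated by some $z^\sigma$ with $y\le0.8$. For the first $16$ vehicles, this $y$ would cost no more than $y^*>1$, contradicting the uniqueness of $y^*$. ∎
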